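# The Price of Switching Policies in Approximate Value Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate value equivalence (AVE) compares a model with its environment through repeated applications of one policy's Bellman operator. A planner, however, composes the operators of different policies. We ask how much accuracy survives this composition. Consider a finite Markov decision process with bounded rewards, bounded test functions and a fixed discount $\gamma\in(0,1)$. Suppose that a model's one-step updates are $\epsilon$-accurate on every iterate of policy evaluation, for every stationary randomized policy. We prove that its worst-case error on policies that switch a fixed positive number of times is $\epsilon^{\alpha(\gamma)+o(1)}$ as $\epsilon\to0$, with an explicit exponent $\alpha(\gamma)<1$. The exponent does not depend on the number of switches, and the upper bound does not depend on the numbers of states and actions. For example, $\alpha(0.9)\approx0.067$. The lower bound also applies to the iterates of value iteration. For unrestricted switching we prove the weaker upper bound $\epsilon^{c/\log\log(1/\epsilon)}$, where $c>0$ depends only on $\gamma$. We do not determine the exact rate in that case.

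## 1 Introduction

A model that is used only for planning need only be accurate on the functions that the planner encounters. This is the idea behind value equivalence [6, 7]. Grimm, Barreto and Singh [8] made it quantitative by attaching a tolerance $\epsilon$ to each class of models. They then studied how the tolerance changes when one passes to a different order or a different set of functions. The bounds they give for these changes are affine in $\epsilon$.

Their result on changing the order from $k$ to a multiple of $k$ assumes that the test functions are closed under Bellman updates [8, Proposition 3]. This closure contains much more than the iterates $\mathcal T_\pi^kv$ of individual policies. It also contains mixed compositions such as $\mathcal T_{\pi}^k\mathcal T_{\pi'}^{l}v$, which arise whenever a planner revises its policy. This suggests a question.

> *If a model is accurate on the evaluation iterates of every stationary policy, how accurate must it be once the policy is allowed to change?*

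We answer it, up to a factor $\epsilon^{o(1)}$, for every fixed number of changes. With bounded rewards and test functions, the worst-case error is $\epsilon^{\alpha(\gamma)+o(1)}$, where

$$\alpha(\gamma)=1-\frac{2}{\varpi\log(1/\gamma)}\int_{\gamma^2}^{1}\frac{\arctan x}{x}\,dx. \tag{1}$$

We write $\varpi=3.14159\ldots$ and reserve $\pi$ for policies. A single switch at a single state already produces this exponent. Neither a larger fixed number of switches nor a larger state space makes it worse.

The loss comes from cancellation over time. A model's error may be carried by one band of temporal frequencies and the consequences of a decision by another. Under a stationary policy the two hardly interact, but a switch mixes the bands. Most of the work lies in showing that no other mechanism yields a smaller exponent.

## 2 Background

The environment is a Markov decision process (MDP) with finite state and action spaces, rewards $|r(s,a)|\le1$, transition kernel $p$ and discount $\gamma\in(0,1)$. Let $\Pi$ be the set of all stationary randomized policies. A policy $\pi$ has Bellman operator $\mathcal T_\pi v=r_\pi+\gamma p_\pi v$, and $\mathcal T_*$ is the optimality operator. A model $\tilde m=(\tilde r,\tilde p)$ is any reward function and kernel on the same spaces. Its operators carry a tilde. We write $\|\cdot\|$ for the maximum norm and the induced operator norm, so the norm of a row vector is its $\ell_1$ norm.

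Following [8], the order-$k$ AVE class of a set of functions $\mathcal V$ is

$$\mathcal M^k(\Pi,\mathcal V;\epsilon)=\{\tilde m:\ \|\tilde{\mathcal T}_\pi^kv-\mathcal T_\pi^kv\|\le\epsilon\ \text{ for all }\pi\in\Pi,\ v\in\mathcal V\}.$$

The *minimum tolerated error* $\mathcal E_\epsilon(\Pi,\mathcal V,k\,|\,\Pi,\mathcal V',K)$ is the least $\epsilon'$ such that $\mathcal M^k(\Pi,\mathcal V;\epsilon)\subseteq\mathcal M^K(\Pi,\mathcal V';\epsilon')$.

Throughout, the initial set $\mathcal V$ is nonempty and its members satisfy $\|v\|\le1/(1-\gamma)$. We put $L=\log(1/\epsilon)$. All proofs are in Appendix A.

## 3 From stationary to switching policies

### 3.1 Rounds of evaluation

**Definition 1.** The functions reachable in $n$ rounds of evaluation are

$$\mathcal V_n=\{\mathcal T_{\pi_1}^{k_1}\cdots\mathcal T_{\pi_n}^{k_n}v:\ \pi_i\in\Pi,\ k_i\ge0,\ v\in\mathcal V\}.$$

Their union $\mathcal V_\infty$ is the Bellman closure of $\mathcal V$. For $n\le\infty$, let

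$$E_n(\epsilon)=\sup\ \mathcal E_\epsilon(\Pi,\mathcal V_1,1\,|\,\Pi,\mathcal V_n,1),$$

where the supremum is over all environments with discount $\gamma$ and all sets $\mathcal V$ as in Section 2.

Thus $\mathcal V_n$ consists of the finite-horizon returns, with terminal values in $\mathcal V$, of policies that switch at most $n-1$ times at predetermined steps. Our starting hypothesis, $\tilde m\in\mathcal M^1(\Pi,\mathcal V_1;\epsilon)$, says that the model predicts the finite-horizon action values of all stationary policies.

**Property 1.** *Let $\delta$ be the supremum of $\|\tilde{\mathcal T}_{\pi'}\tilde{\mathcal T}_\pi^kv-\mathcal T_{\pi'}\mathcal T_\pi^kv\|$ over $\pi,\pi'\in\Pi$, $k\ge0$ and $v\in\mathcal V$. If $\tilde m\in\mathcal M^1(\Pi,\mathcal V_1;\epsilon)$, then $\delta\le\epsilon/(1-\gamma)$. Conversely, $\tilde m\in\mathcal M^1(\Pi,\mathcal V_1;2\delta)$.*

In particular, the hypothesis gives AVE on $\mathcal V$ at every order. That weaker property is not enough to control switching, even with zero tolerance.

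**Proposition 1.** *There are a three-state environment, a model in $\bigcap_{k\ge1}\mathcal M^k(\Pi,\{0\};0)$ and policies $\pi,\pi'$ such that $\|\tilde{\mathcal T}_\pi\tilde{\mathcal T}_{\pi'}0-\mathcal T_\pi\mathcal T_{\pi'}0\|\ge2\gamma$.*

### 3.2 The sharp exponent

The exponent $\alpha=\alpha(\gamma)$ in (1) lies in $(0,1)$. It is about $0.387$, $0.067$ and $0.0064$ at $\gamma=0.5$, $0.9$ and $0.99$. As $\gamma\to1$, it is asymptotic to $2(1-\gamma)/\varpi$.

**Proposition 2.** *Fix $\gamma$. There is $c>0$ with the following property. For all small enough $\epsilon$, there are an environment, a set $\mathcal V=\{v\}$ and a model in $\mathcal M^1(\Pi,\mathcal V_1;\epsilon)$ such that:*

1. *the model's one-step error on $\mathcal V_2$, and its error in predicting the return of some policy that switches once, are at least $c\,\epsilon^\alpha L^{-4}$;*
2. *$\|\tilde{\mathcal T}_*^Kv-\mathcal T_*^Kv\|\ge c\,\epsilon^\alpha L^{-3}$ for some $K$.*

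*The environment has two actions and $O(L)$ states, and the action matters at only one state.*

The second part concerns intermediate iterates. The limit of value iteration is accurate to $\epsilon/(1-\gamma)$, because the optimal value function is a limit of members of $\mathcal V_1$. Our main result shows that the exponent in the first part is exact.

**Theorem 1.** *Fix $\gamma\in(0,1)$ and an integer $n\ge2$. There are $c,C>0$, depending only on $\gamma$ and $n$, such that for all small enough $\epsilon$,*

$$c\,\epsilon^{\alpha}L^{-4}\ \le\ E_n(\epsilon)\ \le\ \epsilon^{\alpha}\exp\!\big(C\sqrt L\log L\big).$$

*In particular, $E_n(\epsilon)=\epsilon^{\alpha+o(1)}$.*

**Corollary 1.** *For fixed $\gamma$ and $n\ge2$, the worst-case value of*

$$\|\tilde{\mathcal T}_{\pi_1}^{k_1}\cdots\tilde{\mathcal T}_{\pi_n}^{k_n}v-\mathcal T_{\pi_1}^{k_1}\cdots\mathcal T_{\pi_n}^{k_n}v\|$$

*over environments, sets $\mathcal V$, models in $\mathcal M^1(\Pi,\mathcal V_1;\epsilon)$, policies, exponents $k_i$ and $v\in\mathcal V$ is $\epsilon^{\alpha+o(1)}$.*

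The upper bound uses generating functions, in which the discount becomes a complex frequency. At a fixed frequency, we show that changing the policy costs only a factor $O(L)$. We then allow a different frequency in each round and reduce the problem to a product of scalar polynomials. These polynomials have real coefficients, which makes $+\gamma$ and $-\gamma$ the only extremal frequencies. This is why two rounds already give the worst exponent.

### 3.3 The Bellman closure

The constant $C$ in Theorem 1 depends on $n$, so the closure needs a separate argument.

**Theorem 2.** *Fix $\gamma\in(0,1)$. There is $c>0$, depending only on $\gamma$, such that for all small enough $\epsilon$,*

$$c\,\epsilon^\alpha L^{-4}\ \le\ E_\infty(\epsilon)\ \le\ \epsilon^{\,c/\log L}.$$

Accuracy on stationary iterates therefore controls the whole closure, uniformly in the size of the MDP, but it cannot do so linearly.

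## 4 Related work

Value equivalence was introduced in [6] and extended to higher orders in [7]. The approximate classes and the minimum tolerated error come from [8]. Value-aware model learning [5] is a closely related approach. Recent work asks when action values or optimal actions identify a kernel [2, 10]. Our results do not require the kernel to be identifiable.

The closest earlier result that we know of is due to Kiefer and Tang [9, Lemma 4]. For labelled MDPs, they prove that time-varying strategies generate the same linear span of trace-probability vectors as stationary strategies. This is the counterpart of our question at $\epsilon=0$, and we do not claim that exact phenomenon as new. Equality of spans gives no error bound that is uniform over MDPs. Theorems 1 and 2 give such bounds in the discounted setting.

The scalar part of our argument belongs to the theory of norms of products of polynomials. Boyd [3] found the sharp constant $1.79162\ldots$ for two factors on the circle. It is the limit of $\gamma^{\alpha(\gamma)-1}$ as $\gamma\to0$. Pritsker [11] treated Blaschke products by representing a farthest-point function as a Green potential. Lemma 4 adapts that method, and our lower bound uses the classical extremal pattern of equally spaced zeros. The use of diagonal multipliers at a fixed frequency resembles structured uncertainty in robust control [4]. The main new steps are Lemmas 2 and 5, which reduce an MDP of arbitrary size to the scalar problem.

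## 5 Conclusion

Under the hypotheses of Section 2, any fixed positive number of policy switches turns a tolerance $\epsilon$ on stationary iterates into a worst-case error $\epsilon^{\alpha(\gamma)+o(1)}$. A model meant to predict the returns of switching policies to within $O(\epsilon)$ must therefore be tested on more than stationary iterates. Our bounds are asymptotic at fixed $\gamma$, and we have not optimized their constants. Whether the full closure also has exponent $\alpha(\gamma)$, or any positive exponent, remains open.

## A Appendix

Put $t=\log(1/\gamma)$, $h=2/(1-\gamma)$ and $d=\lceil L/t\rceil$, so that $\gamma^d\le\epsilon$. We always take $\epsilon$ sufficiently small. The constants $c,C>0$ may change from line to line. They depend only on $\gamma$, except in A.6, where they may also depend on $n$.

### A.1 Proofs of the elementary statements

Telescoping and contraction give

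$$\|\tilde{\mathcal T}_{\pi_1}\cdots\tilde{\mathcal T}_{\pi_K}v-\mathcal T_{\pi_1}\cdots\mathcal T_{\pi_K}v\|\le\sum_{j=1}^K\gamma^{j-1}\|(\tilde{\mathcal T}_{\pi_j}-\mathcal T_{\pi_j})\mathcal T_{\pi_{j+1}}\cdots\mathcal T_{\pi_K}v\|. \tag{2}$$

*Proof of Property 1.* The first claim follows from (2). For the second,

$$\|(\tilde{\mathcal T}_{\pi'}-\mathcal T_{\pi'})\mathcal T_\pi^kv\|\le\delta+\gamma\|\tilde{\mathcal T}_\pi^kv-\mathcal T_\pi^kv\|\le2\delta.\qquad\square$$

*Proof of Proposition 1.* At a state $s$, two actions $+$ and $-$ pay $+1$ and $-1$. Two absorbing states $s^\pm$ pay $\pm1$ at every step. The environment stays at $s$, whereas the model moves to $s^\pm$ under action $\pm$. In both, the $k$-step return of $\pi$ from $s$ is $(\pi(+|s)-\pi(-|s))\sum_{j<k}\gamma^j$. Playing $+$ and then $-$ returns $1-\gamma$ in the environment and $1+\gamma$ in the model. $\square$

### A.2 The Green function

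The Green function of the unit disc is $g(z,w)=\log|(1-\bar wz)/(z-w)|$. Define

$$\kappa(\theta)=g(\gamma,\gamma e^{\mathrm i\theta})=\frac12\log\Big(1+\frac{\sinh^2t}{\sin^2(\theta/2)}\Big),\qquad\kappa_*(\phi)=\min\{\kappa(\phi),\kappa(\varpi-\phi)\}.$$

**Lemma 1.** *The function $\kappa$ is even, positive, decreasing on $(0,\varpi]$ and convex on $(0,2\varpi)$. Its mean over a period is $t$. Its mean over $[\varpi/2,3\varpi/2]$ is $t\alpha$. The function $\kappa_*$ is Lipschitz and has mean $t\alpha$. For all $\theta$ and $\phi$,*

$$\tfrac12\big(\kappa(\phi-\theta)+\kappa(\phi+\theta)\big)\ge\kappa_*(\phi). \tag{3}$$

*Proof.* On $(0,\varpi)$, the derivative

$$\kappa'(\theta)=-\frac{\sinh^2t\,\cot(\theta/2)}{2(\sinh^2t+\sin^2(\theta/2))}$$

is negative and increasing. Symmetry about $\varpi$ then gives convexity.

Next, $\kappa(\theta)=t+\log|1-\gamma^2e^{\mathrm i\theta}|-\log|1-e^{\mathrm i\theta}|$. For $0\le x\le1$, the function $\log|1-xe^{\mathrm i\theta}|$ has mean zero over a period. Integrating its power series shows that its mean over $[\varpi/2,3\varpi/2]$ is $\frac2\varpi\int_0^x\frac{\arctan u}u\,du$. This gives both means of $\kappa$, and also $0<\alpha<1$. The function $\kappa_*$ has period $\varpi$ and equals $\kappa$ on $[\varpi/2,3\varpi/2]$.

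For (3), symmetry lets us assume $\theta,\phi\in[0,\varpi]$. If $\theta\le\phi$, apply convexity to $\phi-\theta$ and $\phi+\theta$. Otherwise apply it to $\theta-\phi$ and $2\varpi-\theta-\phi$. $\square$

### A.3 The lower bound

*Proof of Proposition 2.* **Two polynomials.** Let $M$ be the least multiple of $4$ with $\gamma^M\le\epsilon$. Let $w_j=\gamma e^{\mathrm i\theta_j}$ be the $M/2$ roots of $z^M=-\gamma^M$ in the left half-plane, and put

$$B(z)=\prod_j\frac{z-w_j}{1-\bar w_jz}.\qquad\text{Then}\qquad B(z)B(-z)=\frac{z^M+\gamma^M}{1+\gamma^Mz^M}.$$

The $\theta_j$ are the midpoints of an equal subdivision of $[\varpi/2,3\varpi/2]$. Convexity gives $\sum_j\kappa(\theta_j)\le Mt\alpha/2$, and hence $|B(\gamma)|\ge\gamma^{M\alpha/2}$.

The Taylor coefficients $B_j$ are real and lie in $[-1,1]$. Define

$$a(z)=\frac1M\sum_{j<M}B_jz^j,\qquad b(z)=\pm a(-z).$$

Each has coefficients of total absolute value at most $1$. On $|z|=\gamma$ we have $|Ma-B|\le\gamma^M/(1-\gamma)$. Therefore

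$$\max_{|z|=\gamma}|a(z)b(z)|\le C\gamma^M/M^2\le\epsilon,\qquad|a(\gamma)|\ge c\,\epsilon^{\alpha/2}/M. \tag{4}$$

Write $x^\pm=\max\{\pm x,0\}$ for a real number $x$. Choose the sign of $b$ so that $\sum_i\gamma^ib_i^+\ge|a(\gamma)|/2$.

**The MDP.** All rewards are zero. There are a sink, a start state $s_0$, and three deterministic chains

$$x_{M-1}\to\cdots\to x_0,\qquad y^\pm_{M-1}\to\cdots\to y^\pm_0\to\text{sink}.$$

At $x_0$, the action *stop* leads to the sink, and the action *go* leads to $y_i^\pm$ with probability $b_i^\pm$. From $s_0$, the environment moves to $x_j$ with probability $a_j^-$, and the model does so with probability $a_j^+$. All remaining probability goes to the sink. The model is otherwise exact. Let $v(y_0^\pm)=\pm1$, with $v=0$ elsewhere.

Let $u=\mathcal T_{\pi_{K-1}}\cdots\mathcal T_{\pi_0}v$ and $q_i=\pi_i(\textit{go}\,|\,x_0)$. Then $u(x_j)=\gamma^Kq_ib_i$ for $i=K-1-j\ge0$, and $u(x_j)=0$ for $j\ge K$. The one-step error on $u$ vanishes away from $s_0$. At $s_0$ it equals

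$$\gamma^{K+1}\sum_{i+j=K-1}a_jq_ib_i. \tag{5}$$

If $q_i$ is constant, (4) and Cauchy's estimate bound this by $\epsilon$ in absolute value. Thus $\tilde m\in\mathcal M^1(\Pi,\mathcal V_1;\epsilon)$.

**One switch.** Choose $i$ and $j$ such that $\gamma^i|b_i|$ and $\gamma^j|a_j|$ are both at least $|a(\gamma)|/M$. Set $K=i+j+1$. The values of (5) for $u=\mathcal T_{go}^{K-l}\mathcal T_{stop}^{l}v$ with $l=i$ and with $l=i+1$ differ by $\gamma^{i+j+2}a_jb_i$. One of them therefore has absolute value at least $c\,\epsilon^\alpha/M^4$. Since $s_0$ is never entered, this is also the error in the predicted return of *go* for $K-l+1$ steps followed by *stop* for $l$ steps.

**Value iteration.** We have $\mathcal T_*^Kv(x_j)=\gamma^Kb^+_{K-1-j}$, where coefficients with out-of-range indices are zero. Hence

$$\sum_{K=1}^{2M-1}\big(\tilde{\mathcal T}_*^{K+1}v-\mathcal T_*^{K+1}v\big)(s_0)=\gamma^2a(\gamma)\sum_i\gamma^ib_i^+.$$

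By (4), some summand has absolute value at least $c\,\epsilon^\alpha/M^3$. Finally, $M=O(L)$. $\square$

### A.4 Reduction to matrix products

Fix $\tilde m\in\mathcal M^1(\Pi,\mathcal V_1;\epsilon)$, a function $v\in\mathcal V$ and a state-action pair $(s,a)$. We must bound

$$\mathrm{err}(u)=(\tilde r-r)(s,a)+\gamma\,(\tilde p-p)(\cdot|s,a)\,u$$

when $u$ is obtained from $v$ by $n$ rounds of evaluation. Add one coordinate and define

$$P_\pi=\begin{pmatrix}p_\pi&(\mathcal T_\pi v-v)/h\\0&0\end{pmatrix},\qquad\mathbf e=\begin{pmatrix}0\\1\end{pmatrix},\qquad\xi=\Big(\tfrac12(\tilde p-p)(\cdot|s,a),\ 0\Big).$$

Then $\|\xi\|\le1$ and $\|\mathcal T_\pi v-v\|\le h$. Direct multiplication gives, for $K\ge1$,

$$\mathrm{err}(\mathcal T_{\pi_1}\cdots\mathcal T_{\pi_K}v)-\mathrm{err}(\mathcal T_{\pi_1}\cdots\mathcal T_{\pi_{K-1}}v)=2h\,\gamma^K\xi P_{\pi_1}\cdots P_{\pi_K}\mathbf e. \tag{6}$$

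The family $\mathcal P=\{P_\pi:\pi\in\Pi\}$ has three properties.

- **(P1)** If $P,Q\in\mathcal P$ and $D$ is diagonal with entries in $[0,1]$, then $P+D(Q-P)\in\mathcal P$. This holds because policies can be mixed state by state.
- **(P2)** Every product of members of $\mathcal P$ has norm at most $2$. This follows from the block form.
- **(P3)** $\gamma^K|\xi P^K\mathbf e|\le\epsilon$ for all $P\in\mathcal P$ and $K\ge0$. This follows from (6) and $\xi\mathbf e=0$.

Call $W=\gamma^K\xi P_1\cdots P_K\mathbf e$ a *word* of length $K$. Its *blocks* are the maximal runs of equal matrices. Suppose that all words of length at most $K_0$ with at most $n$ blocks satisfy $|W|\le\omega$. Summing (6) and using (P2) for longer words gives

$$|\mathrm{err}(u)|\le\epsilon+2hK_0\,\omega+C\gamma^{K_0}. \tag{7}$$

To bound a word, apply the identity

$$P^iQ^j=Q^{i+j}+\sum_{l<i}P^l(P-Q)Q^{i+j-1-l}$$

at each block boundary, from left to right. A word with $n$ blocks becomes a sum of at most $(K+1)^{n-1}$ *terms*

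$$\gamma^K\xi\,Q_1^{l_1}\Delta_1Q_2^{l_2}\cdots\Delta_{m-1}Q_m^{l_m}\mathbf e.$$

Here $m\le n$, $Q_i\in\mathcal P$, $\Delta_i\in\mathcal P-\mathcal P$, and each term has $K$ matrix factors.

For $|z|\le\gamma$, let $G_P=G_P(z)=(I-zP)^{-1}$ and $y_P=G_P\mathbf e$. By (P2), $\|G_P\|\le h$ and $\|\Delta_i\|\le4$. Associate with a term the functions

$$H_1(z)=\xi G_{Q_1}(z),\qquad H_i(z)=z\Delta_{i-1}G_{Q_i}(z)\quad(2\le i\le m),$$

and multiply the last of them on the right by $\mathbf e$. Thus $H_1$ is a row and $H_m$ is a column. All have norm at most $4h$ on $|z|\le\gamma$, and real Taylor coefficients of norm at most $8$. The term equals

$$\gamma^KA_1\cdots A_m, \tag{8}$$

where $A_i$ is the Taylor coefficient of $H_i$ of some order $j_i$, and $\sum_ij_i=K$.

### A.5 Changing the policy at a fixed frequency

Fix $|z|\le\gamma$. For a complex row vector $\psi$, write $[\psi]=\sup_{P\in\mathcal P}|\psi y_P|$. We write $|f|_x$ for the modulus of coordinate $x$ of $f$. We use the resolvent identities

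$$G_R-G_Q=G_R\,z(R-Q)G_Q=G_Q\,z(R-Q)G_R. \tag{9}$$

**Lemma 2.** *For every row $\psi$, all $P,Q\in\mathcal P$, $\Delta\in\mathcal P-\mathcal P$ and $\rho>0$,*

$$\sum_{x:\ |z\Delta y_Q|_x\ge\rho}|\psi G_P|_x\ \le\ C[\psi]/\rho.$$

*Proof.* **Step 1: the case $Q=P$.** Any $\Delta$ is a difference of two matrices of the form $R-P$ with $R\in\mathcal P$. At the cost of a factor $4$, we may therefore assume $\Delta=R-P$.

Put $\phi=\psi G_P$, $f=z\Delta y_P$, $X=\{x:|f_x|\ge\rho\}$ and $\mu=\sum_{x\in X}|\phi_x|$. By separating real and imaginary parts and their signs, we find $X'\subseteq X$ with

$$\Big|\sum_{x\in X'}\phi_xf_x/|f_x|\Big|\ge\mu/4.$$

Let $\tau=1/(32h)$. Let $D$ be diagonal with entries $\tau\rho/|f_x|$ on $X'$ and zero elsewhere. By (P1), $P'=P+D\Delta$ belongs to $\mathcal P$. By (9), $\|y_{P'}-y_P\|\le h\tau\rho$ and

$$\psi(y_{P'}-y_P)=\phi Df+\phi D\,z\Delta(y_{P'}-y_P).$$

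Consequently $2[\psi]\ge\tau\rho\mu/4-4h\tau^2\rho\mu=\tau\rho\mu/8$, as required.

**Step 2: moving towards $Q$.** Define $\Phi(R)=\|z(R-Q)y_Q\|$ and $h_1=1+4h$. By (9),

$$\|y_R-y_Q\|\le h\Phi(R),\qquad\|z(R-Q)y_R\|\le h_1\Phi(R).$$

Replacing rows of $R$ by rows of $Q$ cannot increase $\Phi$. We claim that if $\Phi(R_0)\le M$ with $M>0$, then some $R\in\mathcal P$ satisfies

$$\Phi(R)\le M/2,\qquad\|\psi G_R-\psi G_{R_0}\|\le C[\psi]/M. \tag{10}$$

Given $R_j$, put

$$q_j=z(R_j-Q)y_{R_j},\qquad X_j=\{x:|q_j|_x\ge M/(4h_1)\}.$$

Obtain $R_{j+1}$ by replacing the rows in $X_j$ by those of $Q$. Run $J=\lceil4h_1^2\rceil$ steps. By (9) and Step 1,

$$\|\psi G_{R_{j+1}}-\psi G_{R_j}\|\le4h\sum_{x\in X_j}|\psi G_{R_j}|_x\le C[\psi]/M.$$

Since $J$ depends only on $\gamma$, the second part of (10) holds for $R=R_J$.

Once a row is replaced, the corresponding coordinate of every later $q_j$ vanishes. The sets $X_j$ are therefore disjoint. Also $\|q_j\|\le h_1M$. Let $\bar q$ and $\bar y$ be the averages of $q_j$ and $y_{R_j}$ over $0\le j<J$. Then

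$$\|\bar q\|\le\frac{h_1M}J+\frac M{4h_1},\qquad\bar y-y_Q=G_Q\bar q.$$

If row $x$ was never replaced, then $|z(R_J-Q)\bar y|_x=|\bar q|_x\le M/(4h_1)$. All other rows of $R_J-Q$ vanish. Hence

$$\Phi(R_J)\le\frac M{4h_1}+4h\Big(\frac{h_1M}J+\frac M{4h_1}\Big)\le\frac M2.$$

This proves (10).

**Step 3: conclusion.** Start from $P$ and apply (10) with $M=2^l\rho/(8h)$, letting $l$ decrease from a sufficiently large integer to $1$. The costs form a geometric series. We obtain $R\in\mathcal P$ with

$$\|y_R-y_Q\|\le\rho/8,\qquad\|\psi G_R-\psi G_P\|\le C[\psi]/\rho.$$

If $|z\Delta y_Q|_x\ge\rho$, then $|z\Delta y_R|_x\ge\rho/2$. Apply Step 1 to $R$ and add the bound on $\|\psi G_R-\psi G_P\|$. $\square$

A *multiplier* is a complex diagonal matrix of norm at most $1$.

**Lemma 3.** *For all $|z|\le\gamma$ and all multipliers $D_i$, the functions of A.4 satisfy*

$$|H_1(z)D_1H_2(z)\cdots D_{m-1}H_m(z)|\le(CL)^m\epsilon. \tag{11}$$

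*Proof.* By (P2) and (P3), $[\xi]\le\sum_K\min\{\epsilon,2\gamma^K\}\le CL\epsilon$.

Let $\xi_0=\xi$ and $\xi_i=\xi_{i-1}G_{Q_i}D_i\,z\Delta_i$, so that $\|\xi_i\|\le(4h)^i$. To bound $\xi_iy_Q$, group the coordinates of $z\Delta_iy_Q$ into $O(L)$ dyadic ranges between $\epsilon$ and $4h$, together with those below $\epsilon$. Lemma 2 bounds the contribution of each range by $C[\xi_{i-1}]$. Thus

$$[\xi_i]\le CL[\xi_{i-1}]+h\epsilon\|\xi_{i-1}\|.$$

Induction gives $[\xi_{m-1}]\le(CL)^m\epsilon$. The left side of (11) is $|\xi_{m-1}y_{Q_m}|$. $\square$

### A.6 Changing the frequency

For a measure $\sigma$ on the open unit disc, write $U^\sigma(w)=\int g(z,w)\,d\sigma(z)$ for its Green potential. We use the following consequence of the Riesz decomposition theorem [1, Chapter 4]: *a nonnegative superharmonic function that is bounded above by a Green potential is itself a Green potential.*

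It follows that, for Green potentials $U^\sigma\le U^{\sigma'}$ and any nonnegative superharmonic $u$,

$$\int u\,d\sigma\le\int u\,d\sigma'. \tag{12}$$

Indeed, when $u$ is a potential, this follows from the symmetry of $g$ and Tonelli's theorem. In general, $u$ is the increasing limit of the potentials $\min\{u,j\,g(0,\cdot)\}$.

For a large integer $N$, let $w_j=\gamma e^{2\varpi\mathrm ij/N}$ for $0\le j<N$. Let $I_j$ be the segment from $w_j$ to $(1-N^{-2})w_j$.

**Lemma 4.** *Let $J_j\subseteq I_j$ be segments of a common length $\ell>0$. Let $p_1,\ldots,p_m$, with $m\le n$, be real polynomials bounded by $1$ on the unit disc. If $|p_1\cdots p_m|\le\eta<1$ on $\bigcup_jJ_j$, then for all $z_1,\dots,z_m$ of modulus $\gamma$,*

$$\prod_i|p_i(z_i)|\le\eta^{\,\alpha-C\log(1/\ell)/N}.$$

*Proof.* We may assume that the left side is nonzero. Put $u_i=-\log|p_i|$ and $u=\sum_iu_i$. These functions are nonnegative and superharmonic. There is a measure $\sigma$ with

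$$U^\sigma(w)=\min_i\tfrac12\big(g(z_i,w)+g(\bar z_i,w)\big).$$

Since $p_i$ is real, $u_i(\bar z_i)=u_i(z_i)$. Thus (12) gives

$$\sum_iu_i(z_i)\ge\int u\,d\sigma. \tag{13}$$

Let $\nu$ be normalized length on $\bigcup_jJ_j$. We first bound $U^\nu(z)$ for $z\in J_k$. The segment $J_k$ contributes at most $(\log(1/\ell)+C)/N$. For $w\in J_j$ with $j\ne k$, we have $g(z,w)\le g(w_k,w_j)+C/N$. This is because $|w_k-w_j|\ge4\gamma/N$, while the segments have length at most $N^{-2}$.

Moreover, $\frac1N\sum_{j=1}^{N-1}\kappa(2\varpi j/N)\le t$. To see this, bound each value by the mean of $\kappa$ over the adjacent interval on the side of the nearer singularity. These intervals are disjoint. Consequently,

$$U^\nu\le t':=t+C\log(1/\ell)/N\quad\text{on }\bigcup_jJ_j.$$

The potential $U^\nu$ is continuous, is harmonic off the segments, and vanishes on the unit circle. The minimum principle therefore gives $u\ge\log(1/\eta)\,U^\nu/t'$ throughout the disc. By (13) and the symmetry of $g$,

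$$\sum_iu_i(z_i)\ge\frac{\log(1/\eta)}{t'}\int U^\sigma\,d\nu. \tag{14}$$

By (3), $U^\sigma(w_j)\ge\kappa_*(2\varpi j/N)$. At most $C$ of the points $w_j$ lie within $1/N$ of some $z_i$ or $\bar z_i$. For every other $j$, we have $U^\sigma\ge U^\sigma(w_j)-C/N$ on $J_j$. On the exceptional segments we use $U^\sigma\ge0$. Since $\kappa_*$ is Lipschitz with mean $t\alpha$, it follows that $\int U^\sigma d\nu\ge t\alpha-C/N$. Substituting this in (14) proves the lemma. $\square$

**Lemma 5.** *Let $F_1,\ldots,F_m$, with $m\le n$, be real matrix polynomials of degree at most $d$ and of norm at most $1$ on the unit disc. Assume that their dimensions are compatible, that $F_1$ is a row and that $F_m$ is a column. Suppose that*

$$|F_1(w)D_1\cdots D_{m-1}F_m(w)|\le(CL)^m\epsilon$$

*for all $|w|\le\gamma$ and all multipliers. Then for all $z_1,\dots,z_m$ of modulus $\gamma$,*

$$|F_1(z_1)\cdots F_m(z_m)|\le\epsilon^\alpha\exp(C\sqrt L\log L).$$

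*Proof.* Assume that the left side is nonzero, and take $N=\lceil\sqrt L\rceil$. We process the factors in the order $i=m,\ldots,1$. We maintain $N$ segments, initially the $I_j$, and a real vector $f_{i+1}$ of norm at most $1$, initially $f_{m+1}=1$.

**Types.** At stage $i$, put $u(z)=F_i(z)f_{i+1}$. Each coordinate $u_x$ is a real polynomial bounded by $1$ on the disc. Let $\mu_{x,j}$ be the maximum of $|u_x|$ on the $j$th current segment.

Cut each segment into $4d^2$ equal pieces. Markov's inequality says that a polynomial of degree at most $d$, bounded by $\mu$ on a segment of length $\lambda$, has derivative at most $2d^2\mu/\lambda$ there. Hence $|u_x|\ge\mu_{x,j}/2$ throughout a piece that contains a maximizer.

The *type* of $x$ records, for each $j$, one such piece and the dyadic range containing $\mu_{x,j}$. All values at most $\epsilon$ are placed in a single *bottom* range. There are at most $\Theta=(CL^3)^N$ types.

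**Selecting a polynomial.** Let $\psi=F_1(z_1)\cdots F_{i-1}(z_{i-1})$, with $\psi=1$ if $i=1$. The set $X$ of coordinates of some type satisfies

$$\Big|\sum_{x\in X}\psi_xu_x(z_i)\Big|\ge|\psi u(z_i)|/\Theta.$$

Choose $x^*\in X$ to maximize $|u_x(z_i)|$, and put $p_i=u_{x^*}$. The vector $\mathbf 1_Xu(z_i)/p_i(z_i)$ has norm at most $1$. Let $f_i$ be its real or imaginary part, whichever makes $|\psi f_i|$ larger. Then

$$|\psi F_i(z_i)f_{i+1}|\le2\Theta\,|p_i(z_i)|\,|\psi f_i|. \tag{15}$$

By (15), all these quantities remain nonzero, so the division by $p_i(z_i)$ is legitimate at every stage.

Replace each segment by the piece recorded in the chosen type. If the $j$th range is the bottom range, then $|p_i|\le\epsilon$ on the new $j$th segment. Otherwise, every $w$ in that segment and every $x\in X$ satisfy

$$|u_x(w)|\ge\mu_{x,j}/2\ge\mu_{x^*,j}/4\ge|p_i(w)|/4.$$

In that case there is a multiplier $D$, depending on $w$, such that

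$$\tfrac14p_i(w)f_i=D\,F_i(w)f_{i+1}. \tag{16}$$

**Conclusion.** The last stage has one coordinate and gives $f_1=1$. The final segments have length $\ell=\gamma N^{-2}(4d^2)^{-m}$, so $\log(1/\ell)\le C\log L$.

Consider one of these segments. If some stage selected the bottom range for it, then $|p_1\cdots p_m|\le\epsilon$ there. Otherwise (16) holds at every stage, and the hypothesis gives $|p_1\cdots p_m|\le(4CL)^m\epsilon$ there. Lemma 4 now yields

$$\prod_i|p_i(z_i)|\le\epsilon^\alpha\exp(C\sqrt L\log L).$$

By (15), $|F_1(z_1)\cdots F_m(z_m)|\le(2\Theta)^m\prod_i|p_i(z_i)|$. Since $\log\Theta\le C\sqrt L\log L$, the lemma follows. $\square$

*Proof of Theorem 1.* The lower bound follows from Proposition 2 and $\mathcal V_2\subseteq\mathcal V_n$.

For the upper bound, consider a term (8) with $K\le d$. Truncating each $H_i$ at degree $d$ changes it by at most $C\epsilon$ on $|z|\le\gamma$ and preserves $A_i$. Divide each truncation by $8(d+1)$ to obtain $F_i$. By Lemma 3, these polynomials satisfy the hypotheses of Lemma 5. Cauchy's estimate on the torus $|z_1|=\cdots=|z_m|=\gamma$ gives

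$$\gamma^K|A_1\cdots A_m|\le(8(d+1))^m\,\epsilon^\alpha\exp(C\sqrt L\log L).$$

A word has at most $(d+1)^{n-1}$ terms, and all powers of $d$ can be absorbed into the exponential. Apply (7) with $K_0=d$. The resulting bound is uniform in the environment, the model, $v$ and $(s,a)$. $\square$

*Proof of Corollary 1.* Inequality (2) bounds the error by $E_n(\epsilon)/(1-\gamma)$. Proposition 2 gives the matching lower bound. $\square$

### A.7 The closure

**Lemma 6.** *Let $u$ be analytic and bounded by $1$ on the unit disc, let $0\le j,j'\le L$ be integers, and put $\rho=L^{-2}$. Suppose that the $j$th Taylor coefficient of $u$ satisfies $|u_j|\ge\epsilon$. Then there is a bounded analytic function $q$ with $|q|\le|u|$ almost everywhere on the unit circle and*

$$q(\zeta)=\rho^{j+j'+1}u_j+O(\zeta^{j'+1})\qquad(\zeta\to0).$$

*Proof.* Let $\Omega$ be the outer factor of $u$. It has no zeros, satisfies $|u|\le|\Omega|\le1$ in the disc, and has $|\Omega|=|u|$ almost everywhere on the circle.

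By Cauchy's estimate, the minimum of the nonnegative harmonic function $-\log|\Omega|$ on $|\zeta|=\rho$ is at most

$$\Lambda:=\log\frac1{|u_j|\rho^j}\le L+2L\log L.$$

By Harnack's inequality, its maximum there is at most $\big(\frac{1+\rho}{1-\rho}\big)^2\Lambda\le\Lambda+\log2$. Thus $|1/\Omega|\le2/(|u_j|\rho^j)$ on $|\zeta|=\rho$.

Let $S$ be the Taylor polynomial of $1/\Omega$ of degree $j'$. Cauchy's estimate gives $|S|\le4/(|u_j|\rho^{j+j'})$ on the unit circle. The function $q=\rho^{j+j'+1}u_j\,\Omega S$ has the required expansion and satisfies $|q|\le4\rho|\Omega|\le|\Omega|$. $\square$

*Proof of Theorem 2.* The lower bound again follows from Proposition 2.

Consider a term (8) with $1\le K\le L$. Its word has at most $K$ blocks, so $m\le K$. Put $F_i(\zeta)=H_i(\gamma\zeta)/(4h)$. This function is analytic, with norm at most $1$, on the closed unit disc. Its coefficient of order $j_i$ is $\hat A_i=\gamma^{j_i}A_i/(4h)$, and $\|\hat A_i\|\le1$. Set $j_0=0$ and $f_{m+1}=1$.

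For $i=m,\ldots,1$, we construct an analytic vector function $f_i$, bounded by $1$, with $f_i(\zeta)=f_i(0)+O(\zeta^{j_{i-1}+1})$. Given $f_{i+1}$, the coefficient of order $j_i$ in $F_if_{i+1}$ is $\hat A_if_{i+1}(0)$. Apply Lemma 6, with $j=j_i$ and $j'=j_{i-1}$, to each coordinate in which this coefficient has modulus at least $\epsilon$. Set the other coordinates to zero. The resulting $f_i$ satisfies

$$\|f_i(0)-\lambda_i\hat A_if_{i+1}(0)\|\le\epsilon,\qquad\lambda_i=\rho^{j_i+j_{i-1}+1}.$$

Moreover, at almost every point of the unit circle, $f_i=DF_if_{i+1}$ for a multiplier $D$ depending on the point.

Lemma 3 and the maximum principle now give $|f_1(0)|\le(CL)^m\epsilon$. On the other hand,

$$\Big|f_1(0)-\Big(\prod_i\lambda_i\Big)\hat A_1\cdots\hat A_m\Big|\le m\epsilon,\qquad\prod_i\lambda_i\ge\rho^{3K}=L^{-6K}.$$

Therefore

$$\gamma^K|A_1\cdots A_m|\le(4h)^mL^{6K}\big((CL)^m+m\big)\epsilon.$$

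A word of length $K$ has at most $(K+1)^{K-1}$ terms. For large $L$, every word of length $K\le L$ thus satisfies $|W|\le L^{10K}\epsilon$.

Apply (7) with no restriction on the number of blocks and with $K_0=\lfloor L/(20\log L)\rfloor$. This gives

$$E_\infty(\epsilon)\le CL\sqrt\epsilon+C\gamma^{K_0}\le\epsilon^{\,c/\log L}.\qquad\square$$
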